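# Slow Adaptive Patching Stops at the Exact Epidemic Threshold on Lattices and Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Clark, Alomair, Bushnell and Poovendran proposed a defense against malware with unknown propagation rates: a host that detects an infection raises its own patching rate from $\beta$ to $\beta+\alpha/\beta$. They analyzed it in the mean-field approximation. We analyze the same rule on the exact Markov process, in the limit $\alpha\to0$. On every network of bounded degree, with competing or coexisting malwares, we show that the remaining increase of a host's rate is at most a constant times the probability that an outbreak from that host would survive under the current patching rates and the largest propagation rate. We then consider lattices of every dimension and regular trees, with a common initial patching rate below the threshold. For independently spreading malwares of positive initial density, the final rates converge to the exact critical rate of the contact process, which is strictly below the mean-field threshold. The same holds on sufficiently large tori and random regular graphs, and on lattices for a surviving finite outbreak of one malware.

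## I. Introduction

Patching removes malware, but every inspection takes a host offline. A defender therefore wants to patch just often enough to end an epidemic. The required rate depends on the network and on how fast the malware spreads, and the latter is rarely known.

Lee et al. [1] let each host find a rate by itself. Whenever an inspection reveals an infection, the host increases its rate $\beta$ by $\alpha/\beta$. Using passivity, they showed that the mean-field version of this rule removes all malwares. For small $\alpha$, they estimated the average final rate to be about the propagation rate $\lambda$ times the average degree.

The mean-field model cannot tell whether the rule finds the right rate, because its threshold is wrong. On a lattice or regular tree of degree $\Delta$, the mean-field threshold is $\lambda\Delta$. The smallest common rate that stops the Markov process is a number $\beta_c\le\lambda(\Delta-1)$ with no known formula. Numerically, $\beta_c\approx0.61\lambda$ on the line and $\beta_c\approx2.43\lambda$ on the square lattice, against the mean-field values $2\lambda$ and $4\lambda$.

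We prove that on these networks the unmodified rule of [1] finds $\beta_c$ as $\alpha\to0$. The hosts do so without knowing $\lambda$ or the network, and without exchanging messages. The main difficulty is overshoot. Near the threshold, outbreaks are very large and the rates are random and unequal. A few lagging hosts could conceivably keep the infection alive while the others climb far past $\beta_c$. We exclude this without using any critical exponent. Our contributions are the following.

- On every network of bounded degree, for all malware interactions allowed in [1] and every initial infection, we bound the remaining increase of a host's rate by a constant times a survival probability, up to an error that vanishes with $\alpha$ (Theorem 2). The survival probability thus plays the role of a storage function for the exact process.
- On $\mathbb Z^d$, $d\ge1$, and on regular trees, we find the limiting trajectory of the rates and prove that the final rate tends to $\beta_c$ (Theorem 3). Here the initial rate is common and below $\beta_c$, and the malwares spread independently from a positive density. The result extends to large tori and random regular graphs (Corollary 1).
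- On $\mathbb Z^d$ we also treat one malware started from finitely many hosts. In the limit, either the outbreak fails and the rates do not move, or they follow the same trajectory to $\beta_c$ (Theorem 4).

Section II reviews earlier work, and Section III defines the model. Section IV bounds the overshoot on general networks. Section V proves convergence to the threshold, and Section VI concludes.

## II. Related Work

Adaptive recovery rates were studied by Xu et al. [2], Lee et al. [1], and Walsh et al. [3]. These works prove removal of the infection for deterministic mean-field equations. Static allocations for known parameters are usually computed from spectral conditions [4]; see [5] for a survey.

For the exact process, Borgs et al. [6] analyzed static curing proportional to degree. Drakopoulos et al. [7] designed a centralized policy that observes the whole infection state. Ogura and Preciado [8] bounded the threshold when hosts cut links adaptively. We know of no earlier proof that a local adaptive rule reaches the exact threshold of the contact process.

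Such behavior is a form of self-organized criticality. Feedback that drives a system to an absorbing-state transition is a standard mechanism in physics [9]. Rigorous results are known for other models, such as one-dimensional activated random walk [10].

The closest predecessor of our method is Swart's proof of sharpness for the contact process [11]. He turns a harmonic function of the infected set into a lower bound on the survival probability, after a spatially uniform change of the rates. Our argument was also prompted by that of Duminil-Copin and Tassion [12]. In our setting only the recovery rates change, and they change unequally. Proposition 1 handles this. It is an analogue of the Keller–Osserman bound for $\nabla^2u\ge u^2$ [13], and its proof uses a computation in the style of Bakry and Émery [14].

## III. Model and Preliminaries

This section defines the propagation and defense processes and collects the facts that we need about the contact process.

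### A. Adversary Model

The network $G$ is a finite or countable undirected graph with host set $N$ and degrees at most $\Delta$. The neighbors of $i$ form the set $N_i$, and $B(i,r)$ is the ball of radius $r$ about $i$.

There is a finite set $V$ of malwares. As in [1], a host carrying the set $S\not\ni v$ acquires $v$ at rate $\lambda^{S,v}$ from each neighbor that carries $v$. It then loses the malwares that compete with $v$. Put
$$\lambda^v=\max_S\lambda^{S,v},\qquad \lambda=\max_v\lambda^v,\qquad \Lambda=|V|\Delta\lambda .$$
We say that the malwares *spread independently* if none compete and $\lambda^{S,v}=\lambda^v>0$ for all $S$. This includes the case of a single malware.

Let $\xi^v_t$ be the set of hosts carrying $v$ at time $t$. Let $X_i(t)$ be the indicator that $i$ carries some malware.

### B. Network Defense Model

Host $i$ is inspected at rate $\beta_i(t)$. An inspection of an infected host is a *detection*. It removes all malwares from that host and triggers the update of [1, Sec. V-A],
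$$\beta_i\leftarrow\beta_i+\alpha/\beta_i. \tag{1}$$
The initial rates lie in a fixed interval $[\underline\beta,\overline\beta]\subset(0,\infty)$, and $0<\alpha\le\min\{1,\underline\beta^2\}$.

We construct the process from independent Poisson marks, defined for all real times and independent of the initial state. Each oriented edge carries $v$-arrows at rate $\lambda^v$. An arrow from a carrier of $v$ to a host in state $S$ succeeds with probability $\lambda^{S,v}/\lambda^v$. Each host $i$ carries points $(t,a)\in\mathbb R\times(0,\infty)$ of unit intensity, and such a point is an inspection if $a\le\beta_i(t-)$.

An *arrow path* moves forward in time, staying at a host or following an arrow. In a time interval of length $L$, the expected number of chains of $R$ successive arrows ending at a given host is at most
$$(\Lambda L)^R/R!, \tag{2}$$
and the same holds for chains starting there. The state of a host at a given time therefore depends on finitely many hosts. Two detections at a host are separated by an incoming arrow, so the process is well defined.

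### C. Background on the Contact Process

For fixed recovery rates $b=(b_j)$, the contact process $\zeta_t^A$ started from a finite set $A$ has generator
$$\mathcal L_bf(A)=\sum_{j\in A}b_j\,[f(A\setminus j)-f(A)]+\lambda\sum_{j\in A}\sum_{l\in N_j}[f(A\cup l)-f(A)].$$
In the construction by marks it is additive: $\zeta_t^{A\cup A'}=\zeta_t^A\cup\zeta_t^{A'}$. It is also self-dual, meaning that paths traced backward in time form a contact process with the same rates.

Its size is dominated by a Yule process of rate $\Lambda$. Hence $\mathbb E|\zeta^{j}_t|\le e^{\Lambda t}$, and for bounded $b$, Dynkin's formula holds at bounded stopping times for functions of polynomial growth in $|A|$. If $b$ is bounded away from zero, then $|\zeta_t^A|\to\infty$ almost surely on survival. See [15].

Let $\tau_A$ be the extinction time, and write
$$\theta_i^T(b)=\mathbb P(\zeta^{i}_T\ne\emptyset).$$
This is nonincreasing in $b$. By (2), for fixed $T$ it is uniformly approximated by continuous functions of the rates in a finite ball about $i$.

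Let $\mathbb T_d$ denote the regular tree of degree $d\ge3$.

**Theorem 1** ([15]–[19]). *Let $G$ be $\mathbb Z^d$ or $\mathbb T_d$, and let $b>0$ be constant. There is $\beta_c\in(0,\infty)$, proportional to $\lambda$, such that $\mathbb P(\tau_i=\infty)>0$ if and only if $b<\beta_c$. In particular, the process dies out at $b=\beta_c$. For each $b<\beta_c$ there are $c,C>0$ such that*
$$\mathbb P(\tau_A<\infty)\le Ce^{-c|A|}, \tag{3}$$
$$\mathbb P(t<\tau_i<\infty)\le Ce^{-ct}. \tag{4}$$
*On $\mathbb Z^d$, in addition,*
$$\mathbb P(\tau_i=\infty,\ j\in\zeta_t^{N}\setminus\zeta_t^{i})\le Ce^{-ct}\qquad\text{for } j\in B(i,ct). \tag{5}$$

Extinction at $\beta_c$ is proved in [16] for lattices and in [17], [18] for trees. On lattices, (3) and (4) are [15, Part I, Thm. 2.30], and (5) is the coupling estimate behind the shape theorem [19]. The Appendix derives (3) and (4) on trees.

## IV. Overshoot on General Networks

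This section bounds the future growth of the patching rates. We show that the future occupation time of the infection satisfies a nonlinear inequality, and then bound the solutions of that inequality by a survival probability. Constants $C$ in this section depend only on $\Delta,|V|,\lambda,\underline\beta,\overline\beta$.

### A. Bounds on the Patching Rates

Define
$$y_i=\beta_i(\infty)-\beta_i(0),\qquad m_i(t)=\beta_i(t)-\beta_i(0)-\alpha\int_0^tX_i .$$
By (1), $m_i$ is a martingale. Its jumps are at most $\alpha/\underline\beta$, and its predictable variation is at most $(\alpha^2/\underline\beta)\int_0^tX_i$.

**Lemma 1.** *For every host $i$,*
$$\mathbb Ey_i^2\le C,\qquad \mathbb E\sup_tm_i(t)^2\le C\alpha,\qquad \mathbb E(y_i-3\Lambda)_+\le C\sqrt\alpha .$$
*Almost surely, every host is eventually clean forever.*

*Proof.* Let $J_i(t)$ count the arrows into $i$ from infected hosts during $[0,t]$. Its compensator is at most $(\Lambda/\Delta)\sum_{j\in N_i}\int_0^tX_j$. There are at most $1+J_i(t)$ detections at $i$, and each raises $\beta_i^2$ by at most $3\alpha$. Hence
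$$(\beta_i(t)-\beta_i(0))^2\le3\alpha(1+J_i(t)). \tag{6}$$

The number $Y=\sup_j\mathbb E[\beta_j(t)-\beta_j(0)]$ is at most $\alpha t$, and (6) gives $Y^2\le3\alpha+3\Lambda Y$. So $Y\le C$, uniformly in $t$. It follows that $\alpha\mathbb E\int_0^\infty X_i$, $\alpha\mathbb EJ_i(\infty)$ and $\mathbb Ey_i^2$ are at most $C$. This proves the first bound and the last sentence. Doob's inequality gives the second bound.

The compensated version of $\alpha J_i$ also has second moment at most $C\alpha$. So (6) yields
$$y_i^2\le\frac{3\Lambda}{\Delta}\sum_{j\in N_i}y_j+e_i,\qquad e_i\ge0,\quad \mathbb Ee_i\le C\sqrt\alpha .$$
With $r_i=(y_i-3\Lambda)_+$, this implies $6\Lambda r_i\le(3\Lambda/\Delta)\sum_{j\in N_i}r_j+e_i$. Taking expectations and the supremum over $i$ gives the third bound. ∎

### B. An Inequality for the Occupation Time

For a function $f$ of finite sets, define
$$D_jf(A)=f(A\cup j)-f(A\setminus j),\qquad Qf(A)=\sum_{j\in A}D_jf(A)^2 .$$
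Call $f$ *admissible* if it is nondecreasing and submodular, with $f(\emptyset)=0$. An admissible function satisfies
$$0\le D_jf(A)\le f(\{j\}),\qquad\sum_{j\in A}D_jf(A)\le f(A)\le\sum_{j\in A}f(\{j\}). \tag{7}$$

For a malware $v$ and a time $s$, consider the random admissible function
$$h_s^v(A)=\alpha\int_s^\infty\mathbf 1\{\xi_t^v\cap A\ne\emptyset\}\,dt .$$

**Lemma 2.** *For each $v$ and each finite $A$, there is a random variable $e_A\ge0$ with $\mathbb Ee_A\le C|A|\sqrt\alpha$ such that, simultaneously for all $s\ge0$,*
$$\mathcal L_{\beta(s)}h^v_s(A)\ge\tfrac12Qh^v_s(A)-e_A .$$

*Proof.* Assume $A\neq\emptyset$. Write $h=h^v_s$ and $I_j(t)=\mathbf 1\{\xi^v_t\cap A=\{j\}\}$. For $j\in A$ we have $D_jh(A)=\alpha\int_s^\infty I_j$.

The indicator of $\{\xi^v_t\cap A\neq\emptyset\}$ jumps down at rate at least $\sum_{j\in A}\beta_j(t)I_j(t)$. It jumps up at rate at most
$$\lambda\sum_{j\in A}\sum_{l\in N_j}\mathbf 1\{\xi_t^v\cap A=\emptyset,\ l\in\xi^v_t\}.$$
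Its expected number of jumps is at most $1+2\sum_{j\in A}\mathbb EJ_j(\infty)$. Its martingale part $M$ therefore satisfies $\mathbb E\sup_tM_t^2\le C|A|/\alpha$. Integrating the jump rates over $[s,\infty)$ and multiplying by $\alpha$ gives
$$\mathcal L_{\beta(s)}h(A)\ge\sum_{j\in A}\alpha\int_s^\infty(\beta_j(t)-\beta_j(s))I_j(t)\,dt-\alpha-2\alpha\sup_t|M_t| .$$

Since $I_j\le X_j$, we have $\beta_j(t)-\beta_j(s)\ge\alpha\int_s^tI_j-2\sup|m_j|$. The $j$th term of the sum is thus at least
$$\tfrac12D_jh(A)^2-2\sup|m_j|\cdot\alpha\int_0^\infty X_j .$$
By Lemma 1 and Cauchy–Schwarz, the subtracted term has mean at most $C\sqrt\alpha$. None of the error terms depends on $s$. ∎

### C. Comparison with the Survival Probability

Fix bounded rates $b$ and write $\mathcal L=\mathcal L_b$. The predictable variation of the martingale part of $f(\zeta_t)$ grows at rate $\Gamma f=\Gamma^-f+\Gamma^+f$, where
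$$\Gamma^-f(A)=\sum_{j\in A}b_jD_jf(A)^2,\qquad\Gamma^+f(A)=\lambda\sum_{j\in A}\sum_{l\in N_j\setminus A}D_lf(A)^2 .$$
The term $Q$ in Lemma 2 measures only the jumps caused by recoveries. The next lemma lets us control those caused by infections as well.

**Lemma 3.** *If $f$ is nondecreasing, then at every finite set $A$,*
$$\mathcal LQf\ge\tfrac12\Gamma f-4\Lambda\,Qf+2\sum_{j\in A}D_jf\cdot D_j\mathcal Lf .$$

*Proof.* A transition that changes the status of $j$ leaves $D_jf$ unchanged. Therefore
$$\mathcal LQf=\Gamma^+f-\Gamma^-f+\sum_{j\in A}\mathcal L[(D_jf)^2]\ge\Gamma^+f-\Gamma^-f+2\sum_{j\in A}D_jf\cdot\mathcal LD_jf . \tag{8}$$

Regard the transitions as maps $\pi$ of sets, with rates $r_\pi$. A recovery at $k$ deletes $k$. An arrow $k\to l$ adds $l$ if $k$ is present. For $j\in A$,
$$(\mathcal LD_jf-D_j\mathcal Lf)(A)=\sum_\pi r_\pi\big[D_jf(\pi A)-f(\pi A)+f(\pi(A\setminus j))\big].$$
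There are four cases for the bracket.

- If $\pi$ does not involve $j$, it is zero.
- For the recovery at $j$, it equals $D_jf(A)$.
- For an arrow into $j$, it equals $f(\pi(A\setminus j))-f(A\setminus j)\ge0$.
- For an arrow $j\to l$, it is at least $f(A\setminus j)-f(A\cup l)=-D_jf(A)-\mathbf 1\{l\notin A\}D_lf(A)$.

Hence
$$\mathcal LD_jf\ge D_j\mathcal Lf+(b_j-\Lambda)D_jf-\lambda\sum_{l\in N_j\setminus A}D_lf .$$
Substitute this in (8), using $D_jf\ge0$, and apply $2D_jf\,D_lf\le2(D_jf)^2+\frac12(D_lf)^2$. ∎

**Proposition 1.** *Let $h$ be admissible. Suppose that $h(\{j\})\le3\Lambda$ for all $j$, and that $\mathcal Lh\ge\frac12Qh$ on all finite sets. Then for every $i$ and $T$,*
$$h(\{i\})\le1200\,\Lambda\,\theta_i^T(b).$$

*Proof.* We first smooth $h$. Put $K=4\Lambda$ and
$$f(A)=\int_0^\infty Ke^{-Kt}\,\mathbb Eh(\zeta^A_t)\,dt .$$
Additivity shows that $f$ is admissible, and $f(\{j\})\le3\Lambda K/(K-\Lambda)=K$. By (7), the jumps of $f(\zeta_t)$ have size at most $K$, and $Qf\le Kf$. Since $\mathcal Lh\ge0$, we have $f\ge h$. The resolvent equation gives $\mathcal Lf=K(f-h)\ge0$.

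Apply Lemma 3 to $f$ and use $2x(x-y)\ge x^2-y^2$. This gives
$$\mathcal LQf\ge\tfrac12\Gamma f-KQf+K(Qf-Qh)\ge\tfrac12\Gamma f-2K\mathcal Lh .$$
Thus the function $U=2Qf+4Kh$ satisfies
$$\Gamma f\le\mathcal LU,\qquad0\le U\le6Kf . \tag{9}$$

Now start $\zeta$ from $\{i\}$. For $n\ge5$ define
$$x_n=2^nK,\qquad\sigma_n=T\wedge\inf\{t:f(\zeta_t)\ge x_n\},\qquad p_n=\mathbb P(\zeta_{\sigma_n}\ne\emptyset).$$
Then $p_n\downarrow\theta_i^T(b)$. The bound on the jumps gives $\mathbb Ef(\zeta_{\sigma_n})\le2x_np_n$.

Consider the martingale $M_t=f(\zeta_t)-\int_0^t\mathcal Lf(\zeta_s)\,ds$. Suppose that $\zeta_{\sigma_n}\ne\emptyset$ and $\zeta_{\sigma_{n+1}}=\emptyset$. Then $\sigma_n<T$, so $f$ falls from at least $x_n$ to $0$ between these two times. Since $\mathcal Lf\ge0$, $M$ also falls by at least $x_n$. By (9),
$$x_n^2(p_n-p_{n+1})\le\mathbb E\int_{\sigma_n}^{\sigma_{n+1}}\Gamma f(\zeta_s)\,ds\le\mathbb EU(\zeta_{\sigma_{n+1}})\le24Kx_n\,p_{n+1}.$$

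Hence $p_n\le(1+24\cdot2^{-n})p_{n+1}$, and so $p_5\le e^{3/2}\theta_i^T(b)$. Finally,
$$h(\{i\})\le f(\{i\})\le\mathbb Ef(\zeta_{\sigma_5})\le256\,e^{3/2}\Lambda\,\theta_i^T(b)\le1200\,\Lambda\,\theta_i^T(b).\qquad∎$$

### D. Remaining Increase of the Patching Rate

**Theorem 2.** *For all $T,\epsilon>0$ there is $\alpha_0>0$, depending only on $T,\epsilon,\Delta,|V|,\lambda,\underline\beta,\overline\beta$, with the following property. Let $\alpha\le\alpha_0$. For every network of degree at most $\Delta$, every initial infection and every host $i$, with probability at least $1-\epsilon$,*
$$\beta_i(\infty)-\beta_i(s)\le1200\,|V|\Lambda\;\theta_i^T(\beta(s))+\epsilon\qquad\text{for all }s\ge0 .$$

*Proof.* We first show that Proposition 1 is stable under small errors. Given $T$ and $\epsilon'>0$, we claim that there is an $r$ for which the following holds on every network of degree at most $\Delta$. Let $h$ be admissible, and suppose that for all $j\in B(i,r)$ and $A\subseteq B(i,r)$,
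$$b_j\le\overline\beta+3\Lambda+1,\qquad h(\{j\})\le3\Lambda+\tfrac1r,\qquad\mathcal L_bh(A)\ge\tfrac12Qh(A)-\tfrac1r . \tag{10}$$
Then $h(\{i\})\le1200\Lambda\theta_i^T(b)+\epsilon'$.

Otherwise, take a counterexample for each $r$. There are finitely many rooted balls of each radius. So along a subsequence the rooted networks converge locally, and by (7) and (10) we may also assume that every $b_j$ and every $h(A)$ converges. The limit satisfies the hypotheses of Proposition 1. By (2), $\theta_i^T(b)$ converges to its value in the limit. This contradicts Proposition 1 and proves the claim.

The ball $B(i,r)$ has boundedly many subsets. By Lemmas 1 and 2, outside an event of probability $O(\sqrt\alpha)$, (10) holds with $b=\beta(s)$ and $h=h_s^v$ for all $s$ and $v$. Moreover,
$$\beta_i(\infty)-\beta_i(s)\le\sum_vh_s^v(\{i\})+2\sup|m_i| .$$
Take $\epsilon'=\epsilon/(2|V|)$, and bound the last term by Lemma 1. ∎

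In particular, on $\mathbb Z^d$ or $\mathbb T_d$, if all rates start at or above $\beta_c$, then their total increase tends to zero in probability. This holds for any interactions between the malwares.

## V. Convergence to the Epidemic Threshold

This section shows that the rates rise together until they are close to $\beta_c$. Theorem 2 then shows that they stop there. Throughout, $G$ is $\mathbb Z^d$ or $\mathbb T_d$, the malwares spread independently, and every host starts with the same rate $\beta_0\in(0,\beta_c)$. The threshold $\beta_c$ is that of the fastest malware.

### A. Limiting Dynamics

For a constant $b$, a *$(v,b)$-path* is a path of $v$-arrows that meets no point $(t,a)$ with $a\le b$. Let $\eta_t^{v,b}$ be the set of hosts $i$ such that $(v,b)$-paths of arbitrarily long duration end at $(i,t)$. This is the stationary endemic state under static patching at rate $b$. Its prevalence is
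$$\rho(b)=\mathbb P\big(i\in\textstyle\bigcup_v\eta_0^{v,b}\big).$$
By duality and Theorem 1, $\rho$ is nonincreasing, and it is positive exactly when $b<\beta_c$.

Let $u_c=\int_{\beta_0}^{\beta_c}db/\rho(b)\in(0,\infty]$. Define $z(u)$ by
$$\int_{\beta_0}^{z(u)}\frac{db}{\rho(b)}=u\quad(u<u_c),\qquad z(u)=\beta_c\quad(u\ge u_c).$$
Thus $z$ solves $\dot z=\rho(z)$, is continuous on $[0,\infty]$, and increases from $\beta_0$ to $\beta_c$.

We will trap the rates between two barriers. The next lemma limits how much can happen in one step.

**Lemma 4.** *There are constants $\kappa_1,\kappa\ge1$, independent of $\alpha$, such that for every host $i$ and every time interval of length $L\ge1$, the following hold outside an event of probability at most $2e^{-L}$. Every arrow path in the interval that starts or ends at $i$ uses at most $\kappa_1L$ arrows. Every host in $B(i,\kappa_1L)$ raises its rate by at most $\kappa\alpha L$ during the interval.*

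*Proof.* Choose $\kappa_1$ by (2). The ball contains at most $(\Delta+1)^{\kappa_1L}$ hosts. Each receives more than $\kappa_2L$ arrows with probability at most $(e\Lambda/\kappa_2)^{\kappa_2L}$. Take $\kappa_2$ large and $\kappa\ge(\kappa_2+1)/\beta_0$. ∎

For a step size $\delta>0$, set $\underline z_0=\beta_0$ and $\overline z_0=\beta_0+\delta$, and define
$$b_k=\overline z_k+\kappa\delta,\qquad\underline z_{k+1}=\underline z_k+\delta(\rho(b_k)-\delta)_+,\qquad\overline z_{k+1}=\overline z_k+\delta(\rho(\underline z_k)+\delta).$$
From here on, $b_k$ denotes this scalar. Each barrier moves at a speed set by the other, because higher rates mean less infection.

**Lemma 5.** *Fix $0<u<u_c$ and let $\delta=u/n$. Then $\underline z_n$, $\overline z_n$ and $b_n$ tend to $z(u)$ as $n\to\infty$.*

*Proof.* Since $z$ is 1-Lipschitz and $\rho$ is nonincreasing, induction gives $\underline z_k\le z(k\delta)\le\overline z_k$ for $k\le n$. Let $R_k=\int_{\underline z_k}^{b_k}\rho$. Then $R_0\le(\kappa+1)\delta$, and
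$$
\begin{aligned}
R_{k+1}-R_k&\le\delta\rho(b_k)(\rho(\underline z_k)+\delta)-\delta\rho(\underline z_{k+1})(\rho(b_k)-\delta)\\
&\le\delta(\rho(\underline z_k)-\rho(\underline z_{k+1}))+2\delta^2 .
\end{aligned}
$$
Summing gives $R_n\le(\kappa+2+2u)\delta\to0$. The interval $[\underline z_n,b_n]$ contains $z(u)$, and $\rho$ is bounded away from zero near $z(u)$. So the length of the interval tends to zero. ∎

We call the initial infection *dense* if the initial states of the hosts are i.i.d., with a fixed law under which each malware is present with positive probability. The fully infected state is an example.

**Proposition 2.** *For a dense initial infection and $u<u_c$, $\beta_i(u/\alpha)\to z(u)$ in probability as $\alpha\to0$.*

*Proof.* Fix $\delta$, and put
$$t_k=k\delta/\alpha,\qquad w=\alpha^{-1/2},\qquad q=\lceil\alpha^{-1/4}\rceil .$$
Call a family of events *negligible* if their probabilities are $O(\alpha^p)$ for every $p$, uniformly over the hosts, sets and times involved. Let $W_k$ be the set of malwares that survive at the static rate $b_k$. Then $W_{k+1}\subseteq W_k$.

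We prove by induction on $k$ that the events
$$\{\beta_j(t_k)\notin[\underline z_k,\overline z_k]\}\qquad\text{and}\qquad\{\xi^v_{t_k}\cap A=\emptyset\}\quad(v\in W_k,\ |A|=q) \tag{11}$$
are negligible. Together with Lemma 5, this proves the proposition. The case $k=0$ is immediate. Assume the claim for $k$.

*Step 1: the infection persists.* We show that for $v\in W_k$ and $t\in[t_k+w,t_{k+1}]$,
$$\{i\in\eta_t^{v,b_k}\setminus\xi_t^v\}\ \text{ is negligible.} \tag{12}$$

Let $\hat A$ be the set of $j$ for which a $(v,b_k)$-path joins $(j,t_k)$ to $(i,t)$. It is nonempty if $i\in\eta_t^{v,b_k}$. By duality it is a contact process run for time $t-t_k\ge w$. A set of fewer than $q$ hosts dies out with probability at least $e^{-Cq}$. So (4) gives
$$\mathbb P(0<|\hat A|<q)\le Ce^{Cq-cw},$$
which is negligible.

If $|\hat A|\ge q$, choose a subset $A\subseteq\hat A$ of size $q$, and one such path from each of its hosts. Make these choices using only the marks in $(t_k,t]$. Let $\Pi$ be the set of hosts that the chosen paths visit. By Lemma 4, outside a negligible event, $|\Pi|\le q(1+\kappa_1\delta/\alpha)$ and no host of $\Pi$ raises its rate by more than $\kappa\delta$ during $[t_k,t_{k+1}]$.

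The pair $(A,\Pi)$ is independent of the state at time $t_k$. Condition on it and apply (11), with a union bound over $\Pi$. Outside a negligible event, some host of $A$ carries $v$ at time $t_k$, and $\beta_j(t_k)\le\overline z_k$ for all $j\in\Pi$. All rates in $\Pi$ then stay at most $b_k$. The path from the infected host meets no inspection, so it carries $v$ to $(i,t)$. This proves (12).

By duality and (3), any fixed set of $q$ hosts misses $\eta^{v,b_k}_{t_{k+1}}$ with probability at most $Ce^{-cq}$. With (12), this proves the second part of (11) for $k+1$.

*Step 2: the lower barrier.* Let $Y(t)$ indicate that, for some $v\in W_k$, a $(v,b_k)$-path of duration $w$ ends at $(i,t)$. Then $\mathbb EY(t)\ge\rho(b_k)$. By (4) and (12), the event $\{Y(t)>X_i(t)\}$ is negligible for $t\in[t_k+w,t_{k+1}]$. By Markov's inequality, so is the event that the integral of $(Y-X_i)_+$ over this interval exceeds $1$.

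Cut the interval into blocks of length $w$. There are of order $\alpha^{-1/2}$ blocks. The integrals of $Y$ over the even blocks are independent, and so are those over the odd blocks. Hoeffding's inequality now shows that, outside a negligible event,
$$\alpha\int_{t_k}^{t_{k+1}}X_i\ge\delta\rho(b_k)-\delta^2/2 .$$

By Freedman's inequality [20], $|m_i(t_{k+1})-m_i(t_k)|\le\delta^2/2$ except with probability $2e^{-c/\alpha}$. Since $\beta_i$ is also nondecreasing, $\beta_i(t_{k+1})\ge\underline z_{k+1}$ outside a negligible event.

*Step 3: the upper barrier.* Let $Y'(t)$ indicate that, for some $v$, a $(v,\underline z_k)$-path of duration $L$ ends at $(i,t)$. Choose $L$, independent of $\alpha$, so that $\mathbb EY'(t)\le\rho(\underline z_k)+\delta/4$.

Let $t\ge t_k+L$. If $X_i(t)>Y'(t)$, then some host $j$ on an arrow path in $[t-L,t]$ ending at $(i,t)$ has $\beta_j(t_k)<\underline z_k$. The set of hosts on such paths is independent of the state at $t_k$, and its mean size is at most $e^{\Lambda L}$. So $\{X_i(t)>Y'(t)\}$ is negligible by (11).

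The concentration argument of Step 2 gives $\alpha\int_{t_k}^{t_{k+1}}X_i\le\delta\rho(\underline z_k)+\delta^2/2$ outside a negligible event. Hence $\beta_i(t_{k+1})\le\overline z_{k+1}$ outside a negligible event. This completes the induction. ∎

### B. Final Value of the Patching Rate

**Theorem 3.** *Let $G$ be $\mathbb Z^d$ with $d\ge1$, or $\mathbb T_d$ with $d\ge3$. Suppose that the malwares spread independently from a dense initial infection, and that all hosts start at a rate $\beta_0\in(0,\beta_c)$. Then under rule (1), for every host $i$,*
$$\lim_{\alpha\to0}\mathbb E\sup_{t\ge0}|\beta_i(t)-z(\alpha t)|=0 .$$
*In particular, $\mathbb E|\beta_i(\infty)-\beta_c|\to0$.*

*Proof.* Fix $\epsilon>0$. The critical process dies out, so there is $T$ with $\theta_i^T(\beta_c)<\epsilon$. By monotonicity and local approximation of $\theta_i^T$, there are $r$ and $b^*<\beta_c$ such that $\theta_i^T\le2\epsilon$ for every rate profile that is at least $b^*$ on $B(i,r)$.

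Choose $u<u_c$ with $z(u)>\max\{b^*,\beta_c-\epsilon\}$. By Proposition 2, with probability tending to one, all rates in $B(i,r)$ at time $u/\alpha$ lie between $\max\{b^*,\beta_c-\epsilon\}$ and $\beta_c$. Apply Theorem 2 at $s=u/\alpha$. For small $\alpha$, with probability at least $1-2\epsilon$,
$$\beta_c-\epsilon\le\beta_i(\infty)\le\beta_c+(2400|V|\Lambda+1)\epsilon .$$

Thus $\beta_i(\infty)\to\beta_c$ in probability. The functions $u\mapsto\beta_i(u/\alpha)$ are nondecreasing, and $z$ is continuous on $[0,\infty]$. Convergence at $\infty$ and at every $u<u_c$ therefore gives uniform convergence in probability. The second-moment bound of Lemma 1 gives convergence in mean. ∎

Because Theorem 2 is uniform over networks, the conclusion passes to finite ones.

**Corollary 1.** *Keep the malwares and initial conditions of Theorem 3. Replace $G$ by either of the following:*

1. *the $d$-dimensional torus of side $L$, with $\alpha\to0$ and $\alpha L\to\infty$;*
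2. *the uniform random $d$-regular graph on $n$ hosts, $d\ge3$, with $\alpha\to0$ and $\alpha\log n\to\infty$.*

*Then all malwares are removed almost surely, and*
$$\mathbb E\,\frac1{|N|}\sum_{i\in N}|\beta_i(\infty)-\beta_c|\to0,$$
*where $\beta_c$ is the threshold of $\mathbb Z^d$ or of $\mathbb T_d$, respectively.*

*Proof.* Removal follows from Lemma 1. In both cases there is a radius $R$ with $\alpha R\to\infty$ such that, with probability tending to one, the $R$-ball about a uniformly chosen host $i$ is isomorphic to the $R$-ball in $G$. One can take $R=\lfloor L/3\rfloor$, or a small constant times $\log n$.

By (2), the processes on the two graphs can then be coupled to agree on any fixed ball about $i$ up to time $u/\alpha$, with probability tending to one. So Proposition 2 holds on that ball, and the proof of Theorem 3 applies. Lemma 1 controls the exceptional hosts. ∎

### C. Outbreaks from Finitely Many Hosts

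Now let there be one malware on $\mathbb Z^d$, started from a fixed finite set $A_0$. We drop the index $v$. Let $\mathcal S$ be the event that the static process with rate $\beta_0$, built from the same marks and started from $A_0$, survives.

**Theorem 4.** *For one malware on $\mathbb Z^d$, a finite initial set $A_0$, a common initial rate $\beta_0\in(0,\beta_c)$ and every fixed host $i$,*
$$\lim_{\alpha\to0}\mathbb E\sup_{t\ge0}\big|\beta_i(t)-z(\alpha t)\mathbf 1_{\mathcal S}-\beta_0\mathbf 1_{\mathcal S^c}\big|=0 .$$

*Proof.* The adaptive process is contained in the static one. On $\mathcal S^c$, the static process uses finitely many arrows. The number of detections is then bounded independently of $\alpha$, so $\beta_i(\infty)\to\beta_0$.

On $\mathcal S$ it suffices to prove the conclusion of Proposition 2 for every fixed host, since the proof of Theorem 3 then applies. Fix $u<u_c$ and $\delta=u/n$, with $n$ so large that $b_n<\beta_c$. Choose the constants in (3)–(5) to hold for all of $b_0,\dots,b_n$.

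At any fixed time $t_*$, the adaptive and static processes agree with probability tending to one. On $\mathcal S$, the size of the static process tends to infinity. Take $t_*$ large and apply (3) at rate $b_0$. For small $\alpha$, and up to an event of arbitrarily small probability, $\mathcal S$ is then covered by a fixed finite collection of the events
$$\mathcal S_x=\{x\in\xi_{t_*}\text{ and an infinite }b_0\text{-path starts at }(x,t_*)\}.$$
It is enough to work on one of them.

Put $t_k=t_*+\alpha^{-3/4}+k\delta/\alpha$ and $B_k=B(x,c\,2^{-k}\alpha^{-3/4})$. We claim that for $k\le n$, on $\mathcal S_x$ and outside a negligible event,
$$\beta_j(t_k)\in[\underline z_k,\overline z_k]\ \text{ for all }j\in B_k,\qquad\eta^{b_k}_{t_k}\cap B_k\subseteq\xi_{t_k}. \tag{13}$$
All the balls involved have size polynomial in $1/\alpha$, so union bounds over them preserve negligibility. The statements below hold outside negligible events.

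For $k=0$, Lemma 4 shows that until time $t_0$ the rates are $\beta_0+O(\alpha^{1/4})$, both in $B_0$ and along all arrow paths from $(x,t_*)$. The inclusion in (13) then follows from (5).

Assume (13) for some $k<n$. By Lemma 4, all rates in $B_k$ stay at most $b_k$ until $t_{k+1}$. Fix $j\in B_{k+1}$ and $t\in[t_k+w,t_{k+1}]$, and let $B=B(j,cw/2)$. Divide $[t_k,t]$ into intervals $[t',t'']$ with lengths in $[w,2w]$. Each interval has the following three properties.

- The set $\eta^{b_k}_{t'}\cap B$ has at least $\lfloor|B|^{1/2}\rfloor$ hosts. To see this, apply duality and (3) to that many disjoint subsets of $B$, each of that size.
- One of these hosts starts an infinite $b_k$-path at time $t'$. This follows from (3), since $\eta^{b_k}_{t'}$ is independent of later marks.
- That host is joined by $b_k$-paths to every host of $\eta^{b_k}_{t''}\cap B$ at time $t''$. This follows from (5), with a union bound over pairs in $B$.

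By Lemma 4 these paths stay in $B_k$, because $w=o(\alpha^{-3/4})$. They therefore meet no inspection, and the inclusion $\eta^{b_k}\cap B\subseteq\xi$ passes from $t'$ to $t''$. This proves (12) on $\mathcal S_x$ for the hosts of $B_{k+1}$. Since $\eta^{b_{k+1}}\subseteq\eta^{b_k}$, it also proves the inclusion in (13) for $k+1$.

Step 2 of Proposition 2 now applies on $\mathcal S_x$. So does Step 3: by (2), arrow paths of fixed duration that end in $B_{k+1}$ stay in $B_k$, where all rates are at least $\underline z_k$. This proves (13) for $k+1$.

Every fixed host lies in $B_n$ for small $\alpha$, and $\alpha t_n\to u$. Lemmas 4 and 5 give the conclusion of Proposition 2 on $\mathcal S$. ∎

## VI. Conclusions

We studied the adaptive patching rule of [1] on the exact propagation process, in the limit of slow adaptation. On every network of bounded degree, the future increase of a host's rate is controlled by a survival probability under the current rates. On lattices and regular trees, for a common initial rate below the threshold and independently spreading malwares of positive density, the rule stops at the smallest common static rate that removes the infection.

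Our results give no rate of convergence in $\alpha$, and the benchmark $\beta_c$ is optimal only among common rates. Two further questions remain open. One is to identify the final rates on irregular networks. The other is to identify them for competing malwares with unequal propagation rates. Theorem 2 applies in both settings when degrees are bounded, but the barrier argument of Section V does not.

## Appendix: Proof of (3) and (4) on Trees

We use the branch-counting argument of [17], [18]. Let $A$ be finite and nonempty. A *free branch* at $a\in A$ is a component of $\mathbb T_d\setminus\{a\}$ that misses $A$. Distinct free branches are disjoint. In the smallest subtree containing $A$, the degrees of the hosts of $A$ sum to at most $2|A|-2$. Hence there are at least $|A|$ free branches.

Let $b<\beta_c$, so that $\mathbb E|\zeta_t^a|\to\infty$. By symmetry, we can choose $t_1$ and $R$ such that paths from $(a,0)$ inside $B(a,R)$ reach, at time $t_1$, an average of at least three hosts of a given branch at $a$. Take these counts for $|A|$ free branches. They are bounded, and they split into a bounded number of families, each consisting of independent variables. Hoeffding's inequality gives $\mathbb P(|\zeta_{t_1}^A|<2|A|)\le Ce^{-c|A|}$. Iterating,
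$$\mathbb P(|\zeta^A_{mt_1}|<2^m|A|\text{ for some }m\ge1)\le C'e^{-c|A|}. \tag{14}$$
This proves (3).

Let $g(A)=e^{-c|A|/2}\mathbf 1\{A\neq\emptyset\}$. By (14), there is $n_0$ such that $\mathbb Eg(\zeta^A_{mt_1})\le g(A)/2$ for all $m\ge1$ and $|A|\ge n_0$. For smaller sets, additivity gives $\mathbb Eg(\zeta_t^A)\le n_0\mathbb Eg(\zeta_t^i)$, which tends to zero as $t\to\infty$. So for one large $m$, the inequality $\mathbb Eg(\zeta^A_{mt_1})\le g(A)/2$ holds for every $A$. By (14) and the Markov property,
$$\mathbb P(kmt_1<\tau_i<\infty)\le C'\,\mathbb Eg(\zeta^i_{kmt_1})\le C'2^{-k}.$$
This proves (4). ∎
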